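# Reranking Long m-Best Lists by Bounded Pairwise Scores in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The m best solutions of a tractable model are often computed only so that a second, intractable model can choose among them. We show that for long lists this choice can be made exactly without generating the list.

The first model is an acyclic AND/OR graph of size $s$ with real costs. The second is a pairwise score with an arbitrary interaction graph, whose terms are bounded integers or hard constraints. We suppress factors polynomial in the solution size, the score bound and $\log m$. For $m\ge s^2$ we rerank the m best solutions in time $s^2(m/s^2)^{0.875}$. For OR graphs the exponent is $\omega/3<0.791$, where $\omega$ is the exponent of matrix multiplication. For all AND/OR graphs we also obtain time $s^{O(\log(1/\varepsilon))}m^{\omega/3+\varepsilon}$, for every small fixed $\varepsilon>0$.

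Under the Strong Exponential Time Hypothesis, $m=s^2$ is exactly where polynomial savings begin. An exponent below $\omega/3$ would improve the classical matrix-multiplication algorithms for Clique and Max-Cut.

## 1 Introduction

Listing the m best solutions of an optimization problem is well understood. Dechter, Flerova, and Marinescu (2012) proved that their algorithm m-A* is optimally efficient. They also showed that a hybrid with bucket elimination lists the m best assignments of a graphical model in roughly the time needed to solve it once and write the output.

The list, however, is often an intermediate product. Parsers rescore it with features that the first model cannot express (Charniak and Johnson 2005). Constrained optimization methods scan it for a feasible solution (Handler and Zang 1980). We call this step *reranking*. Since the second criterion does not respect the decomposition of the first model, reranking appears to require inspecting all m solutions.

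We show that it does not when the second criterion is pairwise and the list is long. Pairwise criteria include fully connected Markov random fields, forbidden pairs and all-different constraints. Our contributions are as follows.

1. We construct (Section 3) a small family of disjoint three-dimensional *boxes* that covers the m best solutions of an acyclic AND/OR graph.
2. We use the boxes (Section 4) to rerank by bounded integer pairwise scores and hard constraints. The saving is polynomial as soon as m exceeds the square of the graph size by a polynomial factor.
3. We apply this (Section 5) to graphical models, to heuristic search, and to exact optimization by ranking.
4. We give conditional lower bounds (Section 6) for the threshold, for the exponent, and for scores of arity three.

Two earlier results are closest to ours.

- Williams (2005) optimizes a pairwise score over *all* $k^n$ assignments of $n$ variables in about $k^{\omega n/3}$ time. His method needs the candidates to form a Cartesian product, so it does not benefit from a first model that rules most of them out. The m best solutions do not form a product, and their number can be tiny compared with $k^n$.
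- Czumaj and Lingas (2009) showed that real vertex weights add essentially nothing to the cost of finding a triangle. We use their idea to enforce a cost threshold inside one box.

The main new ingredient is the cover, whose size is controlled by m and not by the total number of solutions.

## 2 Background

An *AND/OR graph* $G$ is an acyclic structure with a root $r$, in which every node has a nonempty set of *alternatives*. An alternative $e$ belongs to one node, has a real cost $c(e)$, and has an ordered list of at most two child nodes. Nodes and alternatives play the roles of OR nodes and AND nodes. If no alternative has two children, $G$ is an *OR graph*.

A *solution of a node* is a tree consisting of one of its alternatives and a solution of each child of that alternative. Costs add. The word *solution* alone means a solution of $r$. We assume that all nodes are reachable from $r$ and that no node occurs twice in a solution, as holds for paths in acyclic graphs and for graphical models. A solution is then determined by its set of alternatives.

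Let $s$ be the number of alternatives in $G$, and let $N$ bound the number in one solution. Solutions are ordered by cost, with ties broken lexicographically by incidence vector. We write $\mathcal S_m$ for the first m solutions and $C_m^*$ for the cost of the last of them. If there are fewer than m solutions, we count them bottom-up and decrease m.

A *pairwise score* is a function

$$\varphi(S)=\sum_{e\in S}\varphi(e)+\sum_{\{e,e'\}\subseteq S}\varphi(e,e')$$

whose terms lie in $\{0,\dots,W\}\cup\{\infty\}$, where $W\ge1$, and can be looked up in unit time. The *reranking task* is to find a member of $\mathcal S_m$ of minimum score.

Real costs are added and compared in unit time. The notation $O^*$ hides factors polynomial in $N$, $\log s$, $\log m$ and $\log W$. Logarithms are binary. We fix a constant $2\le\omega<2.372$ such that $n\times n$ rational matrices can be multiplied by a bilinear algorithm with $O(n^\omega)$ operations (Alman et al. 2025).

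**Theorem 1 (sublinear reranking).** *The reranking task can be solved deterministically in time $O^*(W\cdot T(s,m))$, where $T$ is any of the following.*

1. *For OR graphs, $T=s+s^2(m/s^2)^{\omega/3}$.*
2. *For AND/OR graphs, $T=s+s^2(m/s^2)^{(2+\omega)/5}$.*
3. *For AND/OR graphs and any fixed integer $t\ge2$, $T=s^{2+2\log t}\,m^{\omega/3+4/t}$.*

*The algorithm also returns $C^*_m$ and the number of members of $\mathcal S_m$ having each score.*

We use two normalizations.

*Distinct costs.* Replace $c(e)$ by the pair formed by $c(e)$ and the $e$-th unit vector, and compare such pairs lexicographically. The sums we use have $O(N)$ nonzero coordinates, so each operation takes $O^*(1)$ time. Distinct solutions now have distinct costs. If $C_m$ is the new cost of the m-th solution, then $\mathcal S_m=\{S:c(S)\le C_m\}$.

*At most two alternatives per node.* Replace a node with more alternatives by a balanced binary tree of choices, with zero cost and zero score. This multiplies $s$ by $O(1)$ and $N$ by $O(\log s)$, and it preserves OR graphs.

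The following lemma is the exact-heuristic scheme of Dechter, Flerova, and Marinescu (2012).

**Lemma 1.** *After $O^*(s)$ preprocessing, the solutions of any node can be generated in order of cost, the first $j$ of them in time $O^*(j\log(j+1))$.*

*Proof.* Compute the optimal cost of every node bottom-up. Search best-first over partial solutions, always extending the leftmost unresolved node and using the cost of the best completion as the key. Until the $j$-th solution is output, every selected partial solution has its best completion among the $j$ best. There are at most $j(N+1)$ such partial solutions, and each has at most two successors. ∎

The proof uses only acyclicity, the bound on the size of solutions, and distinct costs among the solutions of each node. It gives the baseline time $O^*(s+m)$ for reranking.

## 3 Covering the m Best Solutions by Boxes

A *box* consists of three families $A_1,A_2,A_3$ of sets of alternatives with two properties. For every $(a_1,a_2,a_3)\in A_1\times A_2\times A_3$, the three sets are disjoint and their union is a solution. Different triples give different solutions. We identify the box with this set of solutions. It has *side at most $B$* if $|A_i|\le B$ for all $i$.

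Fix an integer $B$ with $1\le B\le m$. Put $\rho=1$ for OR graphs and $\rho=B$ otherwise.

**Theorem 2 (box cover).** *Let $q=s^2\rho^2+m/B^3$. In time $O^*(qB)$ one can construct $O^*(q)$ pairwise disjoint boxes of side at most $B$ whose union contains $\mathcal S_m$.*

We cut each solution into three pieces, at positions that depend on the ranks of its parts. Solutions cut at the same positions form a product. A best-first search then selects the relevant portions of these products.

### 3.1 Fragments and Their Ranks

A *fragment* is obtained from a solution of a node $u$ by deleting the subsolutions at some nodes, none an ancestor of another. These nodes remain as *holes*. The *class* $K(u;v_1,\dots,v_j)$ consists of all fragments with root $u$ and holes $v_1,\dots,v_j$ from left to right. Thus $K(u)$ is the set of solutions of $u$, and $K(u;u)$ contains only the empty fragment.

Members of a class are interchangeable in any solution, so they have distinct costs. The *rank* of a fragment is its position in its class in order of cost. A fragment is *light* if its rank is at most $B$, and *heavy* otherwise.

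Write $F_x$ for the part of a fragment $F$ rooted at its node $x$. Replacing $F_x$ by a cheaper member of its class gives a cheaper member of the class of $F$. Hence

$$\operatorname{rank}(F_x)\le \operatorname{rank}(F).\tag{1}$$

A fragment is *critical* if it is heavy and $F_x$ is light for every $x$ other than its root.

**Lemma 2.** *A class with at most one hole has at most $4\rho B$ critical members.*

*Proof.* There are at most two choices for the alternative at the root, and at most two for the child that contains the hole. The part below each child is light, so it can be chosen in at most $B$ ways. In an OR graph there is at most one child. ∎

**Lemma 3.** *After $O^*(s^2)$ preprocessing, each class $K(u)$, $K(u;v)$ and $K(r;v_1,v_2)$ can be generated in order of cost, within the time bound of Lemma 1.*

*Proof.* We build an auxiliary acyclic AND/OR graph whose nodes represent these classes. The graph $G$ itself represents the classes $K(u)$. Below, an *attachment of $v$ at $u$* means an alternative of $u$ having $v$ as a child, together with a solution of its other child if it has one.

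For $u\ne v$, a member of $K(u;v)$ consists of an attachment of some $u'$ at $u$ and a member of $K(u';v)$.

Let $K'(v_1,v_2)$ consist of the members of $K(r;v_1,v_2)$ in which $v_1$ is a child of the lowest common ancestor of the holes.

- In a member of $K(r;v_1,v_2)\setminus K'(v_1,v_2)$, let $u$ be the parent of $v_1$. The member consists of an attachment of $v_1$ at $u$ and a member of $K(r;u,v_2)$.
- In a member of $K'(v_1,v_2)$, let $u$ be the parent of $v_2$. If $u$ is also the parent of $v_1$, the member consists of an alternative of $u$ with children $(v_1,v_2)$ and a member of $K(r;u)$. Otherwise it consists of an attachment of $v_2$ at $u$ and a member of $K'(v_1,u)$.

These decompositions are unique, and every combination of the stated form belongs to the stated class.

There are $O(s^2)$ rules for the empty fragments and the inclusions $K'\subseteq K$. Every other rule is specified, up to a constant number of choices, by one alternative of $G$ and at most one further node. So there are $O(s^2)$ rules, and a fragment is derived with $O(N)$ of them. Delete the empty classes, reduce to two alternatives per node, and apply Lemma 1. ∎

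### 3.2 Cutting a Solution

To *cut* a fragment $F$, find the first node $v$ in postorder for which $F_v$ is heavy, detach $F_v$, and leave a hole at $v$. The detached piece is critical. By (1), a cut is possible exactly when $F$ is heavy.

Given a solution, cut it if possible, at a node $v_1$. Then cut the remainder if possible, at a node $v_2$. If $v_2$ is not an ancestor of $v_1$, the second piece was already a heavy subtree of the original solution. It therefore follows $v_1$ in postorder and lies to its right.

The *type* of the solution records its cut nodes and their relative position. There are $O(s^2)$ types. For a type with two cuts, the first piece, the second piece and the final remainder lie in the following classes.

| Position of $v_2$ | $K_1$ | $K_2$ | $K_3$ |
|---|---|---|---|
| above $v_1$ | $K(v_1)$ | $K(v_2;v_1)$ | $K(r;v_2)$ |
| right of $v_1$ | $K(v_1)$ | $K(v_2)$ | $K(r;v_1,v_2)$ |

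The product $K_1\times K_2\times K_3$ is a box, because a solution and the nodes $v_1,v_2$ determine the three pieces.

Let $L_1$ and $L_2$ be the sets of critical members of $K_1$ and $K_2$. Let $L_3$ consist of those $F\in K_3$ for which $F_x$ is light at every node $x$ preceding $v_2$ in postorder.

**Lemma 4.** *The solutions of a given two-cut type are exactly $L_1\times L_2\times L_3$. The solutions with a single cut at $v_1$ are exactly the unions of a critical member of $K(v_1)$ and a light member of $K(r;v_1)$. The solutions with no cut are the light members of $K(r)$.*

*Proof.* The conditions are necessary by the definition of a cut. For the converse, let $S$ be the union of $(F_1,F_2,F_3)\in L_1\times L_2\times L_3$.

Consider a node $x$ that precedes $v_1$ in postorder. Either $x$ is a non-root node of $F_1$, or it lies to the left of $v_1$. In the latter case, $S_x$ is a proper part of $F_2$ or a part of $F_3$ preceding $v_2$. In every case $S_x$ is light. Since $F_1$ is heavy, the first cut is at $v_1$.

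In the remainder, a node preceding $v_2$ roots a proper part of $F_2$ or a part of $F_3$ preceding $v_2$. All these parts are light and $F_2$ is heavy, so the second cut is at $v_2$.

For a single cut, (1) shows that every part of a light member of $K(r;v_1)$ is light. Thus the first cut is at $v_1$ and no second cut is possible. The last assertion is immediate. ∎

### 3.3 Algorithm Box-Cover

Consider a two-cut type $\tau$ for which $L_1,L_2,K_3$ are nonempty. Sort each of these three sets by cost and divide it into consecutive blocks of $B$ members, the last block possibly shorter. Denote the blocks by $L_1^i$, $L_2^j$ and $K_3^l$, for $i,j,l\ge1$.

The *cell* $(\tau,i,j,l)$ is the box $L_1^i\times L_2^j\times K_3^l$. Its *key* is the cost of its cheapest solution. Blocks of $K_3$ are generated by Lemma 3 only when needed.

> **Algorithm 1: Box-Cover**
>
> **Data:** $G$, $m$, $B$.
> **Result:** disjoint boxes of side at most $B$ that cover $\mathcal S_m$.
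>
> 1. List the light and the critical members of every class with at most one hole.
> 2. For each type with fewer than two cuts, divide the factors given by Lemma 4 into blocks of at most $B$ members and output all products of blocks. Use $\{\emptyset\}$ for a missing factor.
> 3. Select all cells $(\tau,i,j,1)$. Insert all cells $(\tau,i,j,2)$ that exist into OPEN.
> 4. Repeat $\lfloor N^2m/B^3\rfloor$ times, or until OPEN is empty: remove a cell $(\tau,i,j,l)$ of least key, select it, and insert $(\tau,i,j,l+1)$ if it exists.
> 5. For every selected cell, output $L_1^i\times L_2^j\times(K_3^l\cap L_3)$ if it is nonempty.

### 3.4 Box-Cover Is Complete and Efficient

The algorithm does not know $C_m$. Its stopping rule is justified by the following count.

**Lemma 5.** *At most $N^2m/B^3$ cells with $l\ge2$ have key at most $C_m$.*

*Proof.* For each type, let $L_1^0$ and $L_2^0$ be the sets of light members of $K_1$ and $K_2$. Each has exactly $B$ members, since both classes contain a heavy fragment.

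Charge a cell $(\tau,i,j,l)$ with $l\ge2$ and key at most $C_m$ to the solutions in

$$L_1^{i-1}\times L_2^{j-1}\times K_3^{l-1}.$$

Each of these three blocks is full, and all its members are cheaper than those of the next block. So the cell is charged to $B^3$ solutions, all cheaper than its key and therefore in $\mathcal S_m$.

Different cells of the same type are charged to disjoint sets. A solution charged by a type contains that type's two cut nodes in the prescribed relative position. Hence each of the m solutions is charged at most $N^2$ times. ∎

*Proof of Theorem 2.* By Lemma 4, each output box contains only solutions of its own type. Different boxes of one type are disjoint by construction. Hence all output boxes are disjoint.

Keys increase with $l$, so Step 4 selects cells in order of key. By Lemma 5, Steps 3 and 4 select every cell of key at most $C_m$. A member of $\mathcal S_m$ with two cuts lies in such a cell of its own type, and it survives Step 5. Step 2 covers all other members of $\mathcal S_m$.

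By Lemma 2, each list of critical fragments has $O(\rho)$ blocks. So the number of boxes is $O(s^2\rho^2+N^2m/B^3)$.

It remains to bound the time. Lemma 3 gives all light lists in time $O^*(s^2B)$. A fragment with at most one hole can then be tested for lightness by one cost comparison. Combining light lists as in Lemma 2 gives all critical lists in time $O^*(s^2\rho B)$. Each cell inserted or selected requires at most one new block of $K_3$. Membership in $L_3$ takes at most $N$ lightness tests, each on a fragment with at most one hole. Thus each cell costs $O^*(B)$ amortized time. ∎

## 4 Reranking over Boxes

### 4.1 Evaluating a Cover

**Theorem 3.** *Given $q$ disjoint boxes of side at most $B\le m$ whose union contains $\mathcal S_m$, all the outputs in Theorem 1 can be computed in time $O^*(WqB^\omega)$.*

*Proof.* We find the cost threshold, divide the solutions below it into cubes, and evaluate each cube.

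*The threshold.* Sort the three families of every box by cost. Fixing $a_1$ and $a_2$ and varying $a_3$ gives a sorted sequence of solution costs with random access. There are at most $qB^2$ such sequences. Since the boxes are disjoint and cover $\mathcal S_m$, the m-th smallest entry overall is $C_m$. Selection among $p$ sorted sequences of length at most $B$ takes $O(p\log(2B))$ operations (Frederickson and Johnson 1982). So $C_m$ is found in time $O^*(qB^2)$.

*The cubes.* Fix a box. Pad its sorted families to a common length $D<2B$, a power of two, using dummy members of infinite cost. Repeated halving divides the box into cubes of side $d$, for $d=D,D/2,\dots,1$. Call a cube *inside* if all its costs are at most $C_m$, *outside* if none is, and *mixed* otherwise.

If the cube at grid position $(i,j,l)$ is mixed, then every cube at $(i+h,j+h,l+h)$ with $h\ge1$ is outside. So each diagonal of the grid has at most one mixed cube, and at most $3(D/d)^2$ cubes of side $d$ are mixed.

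A maximal inside cube is either the whole box or one of the eight children of a mixed cube. Cubes of side 1 are never mixed. The maximal inside cubes therefore partition the intersection of the box with $\mathcal S_m$, and at most $6(D/d)^2$ of them have side $d$. We find them by recursing on mixed cubes, testing two corners of each cube.

*One cube.* For disjoint sets $a,b$ of alternatives, put $\chi(a,b)=\sum_{e\in a,\,e'\in b}\varphi(e,e')$. Define three $d\times d$ matrices by

$$P_i[a_i,a_{i+1}]=\varphi(a_i)+\chi(a_i,a_{i+1}),\qquad i=1,2,3,\quad a_4=a_1 .$$

They take $O(d^2N^2)$ time to fill, and

$$\varphi(a_1\cup a_2\cup a_3)=P_1[a_1,a_2]+P_2[a_2,a_3]+P_3[a_3,a_1].\tag{2}$$

Let $z$ be the least power of two greater than $d^3$. Let $Z_i$ have entries $z^{P_i[\cdot,\cdot]}$, with $z^\infty=0$. By (2), the $j$-th digit of $\operatorname{trace}(Z_1Z_2Z_3)$ in base $z$ is the number of solutions of score $j$ in the cube. The entries have $O^*(W)$ bits, so fast matrix and integer multiplication give the trace in time $O^*(Wd^\omega)$.

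Summing over the cubes of one box gives

$$O^*\Big(W\sum_d (D/d)^2d^\omega\Big)=O^*(WB^\omega).$$

Adding the counts over all boxes gives the distribution of finite scores on $\mathcal S_m$. All remaining members have score $\infty$.

To recover a minimizer, take an inside cube containing one, evaluate its eight children, and continue in a child containing one. The cost is a geometric sum bounded by $O^*(WB^\omega)$. ∎

*Proof of Theorem 1, parts 1 and 2.* If $m<s^2$, both bounds are at least $s+m$, and Lemma 1 suffices. Assume $m\ge s^2$.

For an OR graph, take $B=\lceil(m/s^2)^{1/3}\rceil$. Theorem 2 gives $O^*(s^2)$ boxes, and Theorem 3 takes time $O^*(Ws^2B^\omega)$.

For an AND/OR graph, take $B=\lceil(m/s^2)^{1/5}\rceil$. There are $O^*(s^2B^2)$ boxes, and the time is $O^*(Ws^2B^{2+\omega})$. ∎

### 4.2 Approaching the Exponent ω/3 on AND/OR Graphs

A solution among the m best cannot contain many disjoint subtrees of large rank. This lets us represent all of $\mathcal S_m$ in an OR graph.

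**Lemma 6.** *Fix an integer $t\ge2$ and put $s'=s^{1+\log t}m^{2/t}$. In time $O^*(s')$ one can construct an OR graph $G'$ of size $O(s')$ whose alternatives are labeled by sets of alternatives of $G$. Each solution of $G'$ has at most $N+1$ alternatives, with disjoint labels. Taking the union of the labels is a cost-preserving injection into the solutions of $G$, and its image contains $\mathcal S_m$.*

*Proof.* Put $b=\lceil m^{1/t}\rceil$. Call a solution of a node *large* if its rank exceeds $b$, and *small* otherwise. By (1), a solution containing a large subsolution is large. Call a large solution *minimal* if its child subsolutions are small.

The minimal large subsolutions of a solution $S$ are disjoint. If there are $j$ of them, replacing each independently by a small one gives $b^j$ solutions cheaper than $S$. Thus $j<t$ whenever $S\in\mathcal S_m$.

For $1\le j<t$, let the symbol $[v,j]$ stand for the solutions of $v$ with exactly $j$ minimal large subsolutions. According to whether zero, one or two child subsolutions are large, each such solution is generated uniquely by the following rules.

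- If $j=1$, emit a minimal large solution of $v$.
- Emit an alternative of $v$ with a child $u$, together with a small solution of its other child if it has one. Continue with $[u,j]$.
- Emit an alternative of $v$ with children $u_1,u_2$. Continue with $[u_1,j_1]$ and $[u_2,j_2]$, where $j_1,j_2\ge1$ and $j_1+j_2=j$.

A symbol has $O(b^2+t)$ rules, which can be listed using Lemma 1.

Run the rules on a stack, always replacing the top symbol. When two symbols are pushed, put the one with the smaller index on top, and the left one in case of a tie. That index is at most $j/2$. By induction, processing $[v,j]$ needs stack height at most $1+\log j$.

The nodes of $G'$ are a start node and the nonempty stacks reachable from it. The start node either emits a small solution of $r$ and ends, or moves to a stack consisting of one symbol $[r,j]$. Every rule application is an alternative, labeled by what it emits and having the cost of that label. It is childless if the stack becomes empty. Finally, delete everything that lies on no complete path.

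The graph is acyclic because each step replaces a symbol by symbols at strictly lower nodes of $G$. Every step after the first emits at least one alternative. There are $O((st)^{1+\log t})$ stacks, which gives the size bound. Uniqueness of the derivations gives the injection. ∎

*Proof of Theorem 1, part 3.* The solutions of $G'$ already have distinct costs, and its m best correspond to $\mathcal S_m$. Apply Theorem 2 to $G'$ with $B=\lceil m^{1/3}\rceil$. Replacing each fragment by the union of its labels gives $O^*(s'^2)$ disjoint boxes of $G$ that cover $\mathcal S_m$. Theorem 3 then takes time $O^*(Ws'^2m^{\omega/3})$. ∎

### 4.3 Other Kinds of Scores

Only the evaluation of a cube uses the bound $W$. This gives two variants.

First, suppose the score is a *product* of real unary and pairwise factors. The multiplicative form of (2) expresses its sum over a cube as a trace. Its sum over $\mathcal S_m$, which is the partition function of the second model restricted to the list, therefore takes $O^*(T(s,m))$ arithmetic operations.

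Second, for unbounded additive scores, (2) is a minimum-weight triangle problem. An $O(d^\eta)$ algorithm for that problem, with $2\le\eta\le3$, gives a minimizer within the bounds of Theorem 1, with $\eta$ in place of $\omega$ and without the factor $W$. Progress on all-pairs shortest paths (see Chan et al. 2026) thus carries over. None of our results depends on it.

## 5 Application to Graphical Models and Search

### 5.1 Graphical Models

Consider a graphical model with $n$ variables, domain size at most $k$, polynomially many cost functions, and a given pseudo tree of induced width $w^*$. Its context minimal AND/OR graph (Dechter and Mateescu 2007), with AND nodes split into binary ones, has $s=O(nk^{w^*+1})$ and $N=O(n)$. Each non-auxiliary alternative assigns a value to one variable. So any score $\sum_i\varphi_i(x_i)+\sum_{i<j}\varphi_{ij}(x_i,x_j)$ with entries in $\{0,\dots,W\}\cup\{\infty\}$ is a pairwise score, and Theorem 1 gives the following.

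**Corollary 1.** *Let $\kappa=k^{w^*+1}$. For $m\ge\kappa^2$, the m best assignments can be reranked by any such score in time $O^*(W\kappa^2(m/\kappa^2)^{0.875})$. For fixed $k$, $w^*$ and $\varepsilon>0$, they can be reranked in time $O^*(Wm^{\omega/3+\varepsilon})$.*

The induced width of the score does not appear in these bounds.

### 5.2 Heuristic Search

With a heuristic, only the part of the graph that m-A* may visit matters.

**Corollary 2.** *Let an acyclic OR graph with nonnegative costs, at most $k$ alternatives per node and at least m solutions be given implicitly, with a consistent heuristic $h$. Let $g^*(v)$ be the cheapest cost of reaching $v$, and let $n_m$ count the nodes with $g^*(v)+h(v)\le C_m^*$. Reranking takes $O(n_m)$ node expansions and time $O^*(W\,T(kn_m,m))$, with $T$ as in Theorem 1(1).*

*Proof.* Run A* without stopping at solutions. After $1,2,4,\dots$ expansions, and when OPEN becomes empty, examine the subgraph on the closed nodes. If it has at least m solutions, apply Theorem 1 to it. Stop if its m-th cost is smaller than the least key in OPEN.

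This is correct because every solution cheaper than that key uses only closed nodes. By consistency, A* expands each node once, in order of $g^*+h$. After $n_m$ expansions, all solutions of cost at most $C_m^*$ lie in the subgraph and all keys in OPEN exceed $C_m^*$. So the search stops within $2n_m$ expansions. ∎

### 5.3 Exact Optimization by Ranking

The ranking method solves a hard problem by scanning the solutions of a relaxation in order. Theorem 1 accelerates the scan.

**Corollary 3.** *Let $T$ be any applicable bound from Theorem 1.*

1. *Suppose the cheapest solution satisfying given pairwise hard constraints has rank $R$. It can be found in time $O^*(T(s,R))$, for arbitrary real costs.*
2. *Suppose all costs $c(e)$ lie in $\{0,\dots,W\}$, and $c+\varphi$ has finite minimum $\Phi^*$ for a pairwise score $\varphi$. If $M$ solutions have cost at most $\Phi^*$, a minimizer of $c+\varphi$ can be found in time $O^*(W\,T(s,M))$.*

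*Neither $R$ nor $M$ needs to be known.*

*Proof.* For part 1, use a score with values in $\{0,\infty\}$. Doubling and binary search find the least m for which $\mathcal S_m$ has a feasible member. That member is the answer.

For part 2, rerank by $c+\varphi$ for $m=1,2,4,\dots$. Stop when the best value found is at most $C_m^*$, or when all solutions are covered. This is correct since $\varphi\ge0$. Once $m>M$, the list contains an optimum and $C_m^*>\Phi^*$. So the process stops with $m\le2M$. ∎

With $c=0$ and independent variables, part 2 recovers the exponent of Williams (2005). In general, it applies that speedup to the number of solutions the relaxation fails to exclude.

## 6 Limits of Sublinear Reranking

In the Orthogonal Vectors problem, we are given two lists of $n$ Boolean vectors of dimension $d=\lceil\log^2n\rceil$. We must decide whether some vector of the first is orthogonal to some vector of the second. The Strong Exponential Time Hypothesis (SETH) excludes time $O(n^{2-\delta})$ for every $\delta>0$ (Williams 2005).

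**Theorem 4 (the threshold).** *Fix $\mu>1$, and consider instances with $W=1$ and $m=\Theta(s^\mu)$. If $\mu>2$, they can be reranked in time $O^*(m^{1-\delta})$ for some $\delta>0$. If $\mu\le2$ and SETH holds, they cannot, even for OR graphs.*

*Proof.* For $\mu>2$, Theorem 1(2) gives $\delta=(1-2/\mu)(3-\omega)/5$.

For $\mu\le2$, take an Orthogonal Vectors instance, duplicating vectors so that $n=2^w$. Build an OR graph that chooses $w$ index bits and then spells out the indexed vector $x$ of the first list. All these paths merge in one node, from which a vector $y$ of the second list is chosen in the same way. All costs are zero, and the score is $\sum_i x_iy_i$.

The graph has size $\Theta(nd)$ and $n^2$ solutions, each of length $O(d)$. The minimum score is zero exactly when an orthogonal pair exists.

If $\mu<2$, put $m=n^2$ and add childless alternatives of cost 1 at the root until $s=\Theta(n^{2/\mu})$. If $\mu=2$, append $2\log d+O(1)$ free binary choices and let m be the number of solutions, so that $s^2\le m=O(s^2)$. In both cases, time $O^*(m^{1-\delta})$ contradicts SETH. ∎

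Before padding, this instance is a Boolean graphical model of induced width $w$ with $4^w$ solutions, since each coordinate is a function of $w$ index bits. So the square in Corollary 1 is also necessary under SETH.

**Theorem 5 (the exponent and the arity).** *Suppose OR graphs with $W=1$ and $m\ge s^2$ can be reranked in time $O^*(s^am^b)$, for constants $a,b\ge0$.*

1. *If SETH holds, then $a+2b\ge2$.*
2. *Max-Cut on $n$ vertices can be solved in time $2^{bn}\operatorname{poly}(n)$. For every fixed $p\ge3$, a $p$-clique can be detected in time $n^{bp+a+o(1)}$.*
3. *If the bound also holds for scores with ternary terms, then Max-3-SAT with $n$ variables and distinct clauses can be solved in time $2^{bn}\operatorname{poly}(n)$.*

*Proof.* For part 1, the instance for $\mu=2$ above would be solved in time $n^{a+2b+o(1)}$.

For Max-Cut and Max-3-SAT, use a chain of $n$ free binary choices, so that $s=2n$ and $m=2^n$. The score counts uncut edges or falsified clauses.

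For cliques, use a chain of $p$ choices of a vertex, so that $s=pn$ and $m=n^p$. Give score $\infty$ to every equal or nonadjacent pair. ∎

By part 2, an exponent $b<\omega/3$ would improve on the bound $2^{\omega n/3}$ of Williams (2005) and, for large $p$, on the bound $n^{\omega p/3}$ of Nešetřil and Poljak (1985). If instead $b\ge\omega/3$ and $a+2b\ge2$, then for all $m\ge s^2$,

$$s^am^b=s^{a+2b}(m/s^2)^b\ \ge\ s^2(m/s^2)^{\omega/3}.$$

So Theorem 1(1) is optimal among bounds of the form $s^am^b$ in this range, unless SETH fails or both classical bounds can be improved.

## 7 Related Work

Earlier work falls into three groups.

*Listing and storing solutions.* Exact m-best algorithms include those of Lawler (1972), Nilsson (1998), Eppstein (1998), and Dechter, Flerova, and Marinescu (2012). For fixed treewidth, Eppstein and Kurz (2017) reach time $O(n+m\log n)$. All spend at least constant time per solution. Minato et al. (2022) store all solutions below a cost bound in a decision diagram. Compact storage alone does not solve reranking, because minimizing a pairwise score is NP-hard even over the linear-size diagram of all assignments.

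*Nonlocal scores.* Forest reranking (Huang 2008) handles nonlocal features approximately. Bauer and Nakajima (2019) give exact inference when the global dependence passes through a few additive statistics of small range. We know of no earlier exact algorithm for general pairwise reranking whose worst-case time is polynomial in the graph size and sublinear in m.

*Algebraic algorithms and decompositions.* The reduction to triangles in (2) is that of Nešetřil and Poljak (1985) and Williams (2005). The treatment of mixed cubes adapts Czumaj and Lingas (2009). Products obtained by cutting solution trees underlie the rectangle covers of Bova et al. (2016). The smaller-first stack in Lemma 6 is a standard device, used for example by Beame and Liew (2015). Theorem 2 adds cuts chosen by rank and a charging argument that bounds the cover in terms of m.

## 8 Conclusion

Optimal efficiency in listing the m best solutions does not imply optimal efficiency in using them. For bounded pairwise scores, exact reranking has a polynomial saving once m is polynomially larger than $s^2$, and under SETH it has none before that point.

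The results are asymptotic. They use fast matrix multiplication, we prove no memory bound beyond the time bound, and we report no experiments. It remains open whether the bound $s^2(m/s^2)^{\omega/3}$ holds for all AND/OR graphs.
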